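# The sample complexity of conditional independence testing under nonlinear sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear sufficient dimension reduction has been proposed to protect the conditional independence tests of the PC-algorithm from the curse of dimensionality. We determine how much protection it can give. Suppose that a pair of variables depends on $q$ conditioning variables through an unknown $d$-dimensional Hölder continuous predictor, and that the conditional cross-covariance operator of the pair has $\beta\ge2$ derivatives in this predictor. We show that the minimax sample size is the median of three quantities: the cost of a test that pools observations along the predictor, the cost of learning how to pool, and the cost of a test that ignores the predictor. The bounds match up to constants, except for a logarithmic factor when the second quantity is the median. For large $q$ there are phase transitions near $\beta=3$ and $\beta=4$. Below the first, a one-dimensional predictor is no better than a $q$-dimensional one. For a scalar Lipschitz predictor and $\beta\ge3$, the univariate testing rate is attainable if and only if $q\le4$.

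**Keywords:** conditional independence; curse of dimensionality; minimax testing; PC-algorithm; sufficient dimension reduction

## 1. Introduction

Constraint-based methods learn a directed acyclic graph (DAG) from a sequence of conditional independence tests (Spirtes et al., 2000). Without a parametric model, these tests lose power rapidly as the conditioning set grows.

Let $X$ and $Y$ be the variables at two nodes, and let $Z$ collect the $q$ variables in a candidate separating set. A *sufficient predictor* is a vector $U=u(Z)$ such that $(X,Y)\perp\!\!\!\perp Z\mid U$. It satisfies
$$X\perp\!\!\!\perp Y\mid Z\iff X\perp\!\!\!\perp Y\mid U .$$
Solea, Li and Kim (2025) base a PC-algorithm on this equivalence. They estimate $U$ by nonlinear sufficient dimension reduction (SDR), and then evaluate the conjoined conditional cross-covariance operator (CCCO) given the estimate. The second step involves only the dimension $d$ of $U$, typically 1 or 2.

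However, $u$ is itself an unknown function of $q$ variables. We therefore ask how many observations the existence of a low-dimensional sufficient predictor saves, and when the predictor is worth estimating.

### 1.1 Our contributions

Let $u$ be Hölder continuous with exponent $s\le1$, and put $r=q/s$. Let the conditional dependence have size $\varepsilon$ and smoothness $\beta$ as a function of $U$. Define
$$A(x)=\max\Big\{2+\frac{x}{2\beta},\ 1+\frac r4+\frac{x}{4\beta}\Big\},\qquad B=\frac{r+2}{\beta}. \tag{1}$$
For the model of Section 2, we prove that the optimal test needs $\varepsilon^{-\gamma}$ observations, up to at most a logarithmic factor, where
$$\gamma=\operatorname{median}\{A(d),\ B,\ A(r)\}. \tag{2}$$

Here $\varepsilon^{-B}$ is the cost of learning $u$ to the resolution at which the dependence varies. Once this is done, testing costs $\varepsilon^{-A(d)}$. A test that never estimates $u$ costs $\varepsilon^{-A(r)}$. The main point of (2) is that no compromise between the two strategies improves the exponent. To prove this, we make the sign of the local dependence equal to the parity of a small random displacement of $u$, and show that the displacement itself reveals almost nothing about its parity.

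### 1.2 Related work

Nonlinear SDR was formulated by Lee, Li and Chiaromonte (2013). It was applied to graphs by Li and Kim (2024), Solea et al. (2025) and Kim and Li (2026), and Choi, Tang and Li (2026) sharpened the rates for the reduction step. These papers give upper bounds when the predictor lies in a reproducing kernel Hilbert space (RKHS) and satisfies range conditions. Song (2009) tests conditional independence given a parametric index. We know of no earlier minimax theory for testing with an unknown nonparametric predictor.

Shah and Peters (2020) showed that conditional independence cannot be tested without restrictions on the null hypothesis. Neykov et al. (2021, 2023) obtained minimax rates under smoothness in $Z$, and Gao, Wang and Aragam (2025) transferred such rates to the learning of poly-forests. These models contain no reduction. When $q=s=\beta=1$, formula (2) gives $5/2$, which agrees with the radius $n^{-2/5}$ found by Neykov et al. (2021) for responses with finitely many values.

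Several of our tools are borrowed. Differencing close pairs of observations comes from variance estimation (Müller et al., 2003; Shen et al., 2020). Hiding a covariance behind rough conditional means, which produces the exponent $1+r/4$, is due to Robins et al. (2009). Versions of that argument appear in Shen et al. (2020), Kennedy et al. (2024) and Liu and Neykov (2026), and from the first two we take the use of a design with gaps. We also use Ingster's chi-square method (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999). What is new is the rate (2), the lower bound showing that partial knowledge of the predictor does not help, and the resulting thresholds.

### 1.3 Organization of the paper

Section 2 defines the model and Section 3 constructs the test. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Preliminaries and notation

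Fix integers $1\le d\le q$ and numbers $0<s\le1$ and $\beta\ge1$. Fix a Gaussian kernel on $\mathbb R$ with RKHS $\mathcal H_0$ and feature map $\phi$, so that $\|\phi(x)\|=1$. Put $\mathcal H=\mathcal H_0\otimes\mathcal H_0$. The mean embedding of finite signed measures by a Gaussian kernel is injective (Sriperumbudur et al., 2011).

Let $L$ be a constant that is sufficiently large in terms of $q,d,s,\beta$ and the kernel. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these quantities and $L$. We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set. Throughout, $\varepsilon$ is sufficiently small.

Let $D=[-1,1]^d$. A *link* is a family $(P_t)_{t\in D}$ of laws of $(X,Y)\in\mathbb R^2$. We consider distributions under which the law of $(X,Y)$ given $Z=z$ is $P_{u(z)}$, for some link and some $u:[0,1]^q\to D$. Define
$$a(t)=\mathbb E_t\phi(X),\quad b(t)=\mathbb E_t\phi(Y),\quad M(t)=\mathbb E_t[\phi(X)\otimes\phi(Y)],$$
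$$C(t)=M(t)-a(t)\otimes b(t),\qquad \Delta^2=\mathbb E\|C(U)\|^2 .$$

Thus $\Delta$ is the root mean square of the conditional Hilbert–Schmidt criterion of Park and Muandet (2020). It does not depend on the choice of $u$, and it vanishes exactly when $X\perp\!\!\!\perp Y\mid Z$. With a Gaussian kernel $\kappa$ on $D$, the CCCO (Fukumizu et al., 2007), in its form as an expected conditional covariance, is
$$\mathbb E[C(U)\otimes\kappa(\cdot,U)\otimes\kappa(\cdot,U)].$$
Its norm is at most $\Delta$, so our upper bounds also hold when dependence is measured by the CCCO.

**Assumption 1** *The vector $Z$ has a density on $[0,1]^q$ bounded by $L$, and $|u(z)-u(z')|\le L|z-z'|^s$.*

The density is unknown. It need not be smooth or positive.

**Assumption 2** *The maps $a,b,M$ are $L$-Lipschitz, and $\|M(t)-M(t')\|\ge|t-t'|/L$.*

The last inequality is a quantitative form of minimality: different values of the predictor give visibly different laws of the pair.

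**Assumption 3** *The map $C$ has Hölder norm of order $\beta$ at most $L$, and $\sup_t\|C(t)\|\le L\Delta$.*

The Hölder norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. The second condition says that the largest dependence is comparable with the typical one. Proposition 7 shows that it cannot simply be dropped.

Let $\mathcal P$ be the class of distributions that have a representation satisfying Assumptions 1–3. Let $n^*(\varepsilon)$ be the least number of independent observations with which some test of
$$H_0:P\in\mathcal P,\ \Delta=0\qquad\text{against}\qquad H_1:P\in\mathcal P,\ \Delta\ge\varepsilon$$
has both worst-case error probabilities at most $1/4$. Finally, put
$$h=\varepsilon^{1/\beta},\qquad N(J)=\max\{J^{1/2}\varepsilon^{-2},\ J^{1/4}\varepsilon^{-1-r/4}\}.$$
Then $N(h^{-x})=\varepsilon^{-A(x)}$ and $h^{-r-2}=\varepsilon^{-B}$.

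## 3. Methodology

Conditioning on an estimate of $U$ leaves the estimation error as a confounder of $X$ and $Y$. We therefore use the reduction only to decide which observations to pool. Confounding is removed separately, by comparing observations that are close in the original variable $Z$.

### 3.1 Step 1: choosing a partition

**Definition 1** *A partition $G_1,\dots,G_J$ of $[0,1]^q$ into sets of positive volume is $\rho$-accurate if there are $\tau_1,\dots,\tau_J\in D$ such that*
$$\sum_j\int_{G_j}|u(z)-\tau_j|^2\,dP_Z(z)\le\rho^2 .$$

For $0<\rho\le1$, the *grid partition* into $\lceil\rho^{-1/s}\rceil^q\asymp\rho^{-r}$ congruent cubes is $L\rho$-accurate. It requires no data.

The *learned partition* merges these cubes. For each cube $R$, let $n_R$ be the number of observations in it, and let $\hat M_R$ be their average of $\phi(X)\otimes\phi(Y)$, with $\hat M_R=0$ if $n_R=0$. Choose labels $j(R)\in\{1,\dots,\lceil1/\rho\rceil^d\}$ and centres $g_j\in\mathcal H$ to minimize
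$$\sum_Rn_R\|\hat M_R-g_{j(R)}\|^2. \tag{3}$$
Cubes with the same label form one set. A constant-factor approximation to this $K$-means problem is enough.

### 3.2 Step 2: pooling close pairs

Fix a partition $G_1,\dots,G_J$ and a small constant $\eta>0$. Let $k$ be the least $q$th power of an integer with
$$k\ge\max\{n,(\eta\varepsilon)^{-r/2}\},$$
and divide $[0,1]^q$ into $k$ congruent cubes $Q$.

Take a new sample whose size is Poisson with mean $n$. In each cube containing at least two observations, let $(X_Q,Y_Q,Z_Q)$ and $(X_Q',Y_Q',Z_Q')$ be the first two. Put
$$W_Q=\tfrac12\{\phi(X_Q)-\phi(X_Q')\}\otimes\{\phi(Y_Q)-\phi(Y_Q')\}.$$
With $\omega=n^2/k$, define $V\in\mathcal H^J$ by
$$V_j=\frac1{\omega|G_j|^{1/2}}\sum_QW_Q\,1\{Z_Q\in G_j\},$$
where the sum is over these cubes. Compute a copy $V'$ from another independent sample. We reject $H_0$ when
$$\langle V,V'\rangle>2c_1^2\varepsilon^2, \tag{4}$$
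for a constant $c_1$ specified in the proof of Proposition 3.

## 4. Asymptotic theory

### 4.1 Upper bounds

**Proposition 2** *There is a constant $K_0$ such that, for every $P\in\mathcal P$, the partition learned from $n\ge\rho^{-r-2}$ observations is $K_0\rho$-accurate with probability at least $0.9$.*

**Proposition 3** *There are constants $\eta,c_1,K_1>0$ with the following property for $n\ge K_1N(J)$. The test (4) has type I error at most $0.1$ for every partition into $J$ sets. It has type II error at most $0.1$ at every alternative for which the partition is $\eta h$-accurate.*

In particular, a poor estimate of the reduction cannot invalidate the test.

### 4.2 Lower bounds and the minimax rate

**Theorem 4**

*(a) If $\beta\ge2$, then $n^*(\varepsilon)\gtrsim\varepsilon^{-A(d)}$.*

*(b) If $\beta\ge2$ or $\beta=1$, then*
$$n^*(\varepsilon)\gtrsim\begin{cases}\varepsilon^{-A(r)},&B>A(r),\\ \varepsilon^{-B}/\log^{r+2}(1/\varepsilon),&B\le A(r).\end{cases}$$
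*Part (b) holds even if the link under each hypothesis is known.*

These bounds give the main result.

**Theorem 5** *Suppose $\beta\ge2$ or $\beta=1$, and let $\gamma$ be given by (2). Then*
$$\frac{\varepsilon^{-\gamma}}{\log^{r+2}(1/\varepsilon)}\lesssim n^*(\varepsilon)\lesssim\varepsilon^{-\gamma}.$$
*Unless $A(d)<B\le A(r)$, we have $n^*(\varepsilon)\asymp\varepsilon^{-\gamma}$.*

The classical exponent for detecting a $\beta$-smooth function of $d$ observed variables is $2+d/(2\beta)$ (Ingster and Suslina, 2003). It is what a complete escape from the curse of dimensionality would give. Comparing the terms in (1) yields the following.

**Corollary 6** *Let $\beta\ge2$ and $r>d$.*

*(a) We have $\gamma=2+d/(2\beta)$ if and only if $r\le\min\{4+d/\beta,\ 2\beta-2+d/2\}$. For $s=d=1$ and $\beta\ge3$, this means $q\le4$.*

*(b) Let $r\ge8$, and put $\beta_1=3-\frac4{r+4}$ and $\beta_2=4-\frac{d+8}{r+4}$. Then*
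$$\gamma=\begin{cases}1+r/4+r/(4\beta),&2\le\beta\le\beta_1,\\ (r+2)/\beta,&\beta_1\le\beta\le\beta_2,\\ 1+r/4+d/(4\beta),&\beta\ge\beta_2.\end{cases}$$

In the first range $\gamma$ does not depend on $d$, and the grid partition attains it. In the second range the reduction helps, and learning it is the dominant cost. In the third range the dominant cost is the removal of confounding, which still grows with $q$. Table 1 gives an example.

| $\beta$ | no reduction ($d=12$) | unknown reduction ($d=1$) | univariate benchmark |
|---|---|---|---|
| 2 | 5.50 | 5.50 | 2.25 |
| 3 | 5.00 | 4.67 | 2.17 |
| 4 | 4.75 | 4.06 | 2.13 |

Table 1: Exponents of $1/\varepsilon$ in the sample size for $q=12$ and $s=1$.

The next result concerns two changes to the model. Part (a) adapts the argument of Robins et al. (2009).

**Proposition 7** *Let $\beta\ge1$.*

*(a) If Assumption 1 requires Hölder smoothness of any order $s>0$, then $n^*(\varepsilon)\gtrsim\varepsilon^{-1-q/(4s)}$. This remains true if the norm of the CCCO must be at least $\varepsilon$ under $H_1$.*

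*(b) If the condition $\sup_t\|C(t)\|\le L\Delta$ is removed, then $n^*(\varepsilon)\gtrsim\varepsilon^{-2-r/2}$ for all $d$ and $\beta$.*

### 4.3 Uniform consistency of the estimator of the DAG

The upper bounds use $d$ only as an upper bound on the dimension of the predictor. A conditioning vector with fewer than $q$ coordinates can be padded with independent uniform variables. We read membership of $\mathcal P$ with these conventions.

**Corollary 8** *Let $(X^1,\dots,X^p)$ be faithful to a DAG of maximum degree at most $q$. Suppose that each triple $(X^i,X^j,X^S)$ with $S$ of size at most $q$ belongs to $\mathcal P$ and has $\Delta=0$ or $\Delta\ge\varepsilon$. Run the PC-algorithm up to conditioning sets of size $q$, deciding each hypothesis by a majority vote of our test over independent batches. Then $O(\varepsilon^{-\gamma}\log(p/\delta))$ observations suffice to recover the Markov equivalence class with probability at least $1-\delta$.*

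Theorem 13 of Solea et al. (2025) takes uniform convergence of the estimated operators as a hypothesis. Here uniformity follows from conditions on the distribution, and $p$ may grow.

## 5. Discussion

An unknown sufficient predictor reduces the number of directions in which a test must look for dependence. It does not remove the confounding caused by its own unresolved fluctuations. This agrees with the dimension-free rates in the SDR literature, which require the predictor to lie in an RKHS. By Proposition 7(a), low dimension together with a fixed finite order of smoothness cannot give such rates.

Our results have several limits. We do not determine the exponent for $s>1$, where rough designs complicate even variance estimation (Aronow and Lopatto, 2026). For $1<\beta<2$ the upper bound holds, but we do not claim that it is sharp. The middle range has a logarithmic gap, and the test uses the parameters of the class. The lower bounds use densities of $Z$ that vanish on part of the cube. They also concern one triple $(X,Y,Z)$, and do not address assumptions imposed on many triples at once.

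## Appendix

### Proof of Proposition 2

Let $t_R$ be the value of $u$ at the centre of $R$. Put $p_R=P_Z(R)$ and
$$\mathcal E=\sum_Rn_R\|\hat M_R-M(t_R)\|^2 .$$
Given the values of $Z$, a nonempty average $\hat M_R$ has total variance at most $1/n_R$ and bias $O(\rho)$. Hence $\mathbb E\mathcal E\lesssim\rho^{-r}+n\rho^2\lesssim n\rho^2$.

The set $D$ has a $\rho$-net of $\lceil1/\rho\rceil^d$ points. Using its image under $M$ as centres shows that the minimum of (3) is $O(\mathcal E+n\rho^2)$. By the triangle inequality,
$$\sum_Rn_R\|M(t_R)-g_{j(R)}\|^2\lesssim\mathcal E+n\rho^2 .$$
Let $\tau_j$ minimize $\|M(\tau)-g_j\|$ over $D$. Assumption 2 gives $|t_R-\tau_{j(R)}|\le2L\|M(t_R)-g_{j(R)}\|$. Therefore
$$\mathbb E\sum_Rn_R|t_R-\tau_{j(R)}|^2\lesssim n\rho^2 .$$

By Chebyshev's inequality, $p_R\,\mathbb P(n_R<np_R/2)\le4/n$. So the cubes with $n_R<np_R/2$ have expected total mass $O(\rho^{-r}/n)=O(\rho^2)$. As $D$ is bounded,
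$$\mathbb E\sum_Rp_R|t_R-\tau_{j(R)}|^2\lesssim\rho^2 .$$
Since $|u-t_R|\le L\rho$ on $R$, Markov's inequality completes the proof. □

### Proof of Proposition 3

**Lemma 9** *Under $H_1$, $\|C(t)-C(t')\|\lesssim(\Delta/h)|t-t'|$.*

**Proof** For $\beta=1$ this holds because $\Delta/h\ge1$. Let $\beta>1$, and fix a unit vector $w\in\mathcal H$ and a point $t\in D$. Take a cube in $D$ of side $h$ containing $t$. On this cube, $\langle C,w\rangle$ differs from its Taylor polynomial at $t$, of degree $\lceil\beta\rceil-1$, by $O(h^\beta)=O(\varepsilon)$. The polynomial is therefore $O(\Delta)$ on the cube. By rescaling and the equivalence of norms on polynomials of fixed degree, its gradient at $t$ is $O(\Delta/h)$. This bounds the gradient of $\langle C,w\rangle$ uniformly in $t$ and $w$. □

Until $\eta$ is fixed below, implied constants do not depend on it.

*The law of the pairs.* Put $p_Q=P_Z(Q)$. Since $np_Q\le L$, the cube $Q$ contains a pair with probability $\pi_Q\asymp(np_Q)^2$. Given this event, the two observations are independent draws from $P(\cdot\mid Z\in Q)$. Define
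$$\nu=\omega^{-1}\sum_Q\pi_Q\,P_Z(\cdot\mid Q).$$
On $Q$, the density $d\nu/dP_Z$ is constant and of order $kp_Q\le L$. Thus $\nu\lesssim P_Z$ and $\nu(G_j)\lesssim|G_j|$.

Write $C_*=C\circ u$, and let $\|\cdot\|_\nu$ be the norm of $L_2(\nu;\mathcal H)$. The cubes with $kp_Q<1/(2L^2)$ have total mass at most $1/(2L^2)$. By Assumption 3, they contribute at most $\Delta^2/2$ to $\int\|C_*\|^2dP_Z$. Hence
$$\|C_*\|_\nu\asymp\Delta. \tag{5}$$

*The mean.* If the two observations have predictor values $t$ and $t'$, the conditional mean of $W_Q$ is
$$\tfrac12\big[C(t)+C(t')+\{a(t)-a(t')\}\otimes\{b(t)-b(t')\}\big].$$
The last term has norm $O(k^{-2/r})=O(\eta\varepsilon)$. Let $\Pi$ average over each cube $Q$ with respect to $P_Z$, and put $F=(C_*+\Pi C_*)/2$. Then $\mu=\mathbb EV$ satisfies
$$\mu_j=|G_j|^{-1/2}\int_{G_j}(F+e)\,d\nu,\qquad\sup_z\|e(z)\|\lesssim\eta\varepsilon .$$
Under $H_0$ we have $F=0$, so $\|\mu\|\lesssim\eta\varepsilon$.

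Now consider an alternative for which the partition is $\eta h$-accurate. Let $\tilde C$ equal $C(\tau_j)$ on $G_j$. Lemma 9 gives $\|C_*-\tilde C\|_\nu\lesssim\eta\Delta$. Because $d\nu/dP_Z$ is constant on each cube, $\Pi$ is an orthogonal projection in $L_2(\nu;\mathcal H)$. Consequently
$$\langle F,C_*\rangle_\nu\ge\tfrac12\|C_*\|_\nu^2,\qquad\|F\|_\nu\le\|C_*\|_\nu .$$
By the Cauchy–Schwarz inequality and Assumption 3,
$$L\Delta\|\mu\|\ge\sum_j|G_j|^{1/2}\langle\mu_j,C(\tau_j)\rangle=\langle F+e,\tilde C\rangle_\nu\ge\tfrac12\|C_*\|_\nu^2-O(\eta\Delta^2).$$
In view of (5), we can fix $c_1$ and then a small $\eta$ so that $\|\mu\|\le c_1\varepsilon$ under $H_0$ and $\|\mu\|\ge2c_1\varepsilon$ at every such alternative.

*The variance.* Under Poisson sampling, different cubes contribute independently to $V$. Each contributes to at most one coordinate, and $\|W_Q\|\le2$. The covariance operator $\Gamma$ of $V$ therefore satisfies
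$$\langle w,\Gamma w\rangle\le\frac4\omega\sum_j\frac{\nu(G_j)}{|G_j|}\|w_j\|^2\lesssim\frac{\|w\|^2}\omega,\qquad\operatorname{tr}\Gamma\le\frac4\omega\sum_j\frac{\nu(G_j)}{|G_j|}\lesssim\frac J\omega .$$
The statistic $\langle V,V'\rangle$ has mean $\|\mu\|^2$ and variance
$$\operatorname{tr}\Gamma^2+2\langle\mu,\Gamma\mu\rangle\lesssim J/\omega^2+\|\mu\|^2/\omega .$$
By Chebyshev's inequality, both errors are at most $0.1$ once $\omega$ exceeds a large multiple of $J^{1/2}\varepsilon^{-2}$. Since $\omega\asymp\min\{n,n^2\varepsilon^{r/2}\}$, this holds for $n\ge K_1N(J)$. □

### Proof of Theorem 4

We use a sample whose size is Poisson with mean $n$. It suffices to find priors on $H_0$ and $H_1$ whose mixtures are at total variation distance at most $1/4$. Indeed, the sample contains at least $n/2$ observations with probability tending to one, so this implies $n^*>n/2$ for large $n$. Our alternatives have $\Delta\asymp\varepsilon$, which suffices after rescaling $\varepsilon$ by a constant.

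**Step 1: the links.** For $t\in D$ and $|c|\le1/2$, define a law on $(x,y)\in\{\pm1\}^d\times\{\pm1\}$ by
$$f(x,y\mid t,c)=\frac14\Big\{1+\frac{t_1}2(x_1+y)+\frac{t_1^2+c}4x_1y\Big\}\prod_{l=2}^d\frac{1+t_lx_l/2}2 . \tag{6}$$
These probabilities are bounded away from zero. The responses are $X=\sum_l2^lx_l+\zeta$ and $Y=y+\zeta'$, with independent standard normal $\zeta,\zeta'$. A function $c(t)$ now specifies a link.

The linear map that takes a signed measure on $\{\pm1\}^{d+1}$ to the corresponding embedding in $\mathcal H$ is injective. Since its domain is finite-dimensional, it is bi-Lipschitz. Also $t_l=2\mathbb E_tx_l$. Hence Assumption 2 holds whenever $c$ has Lipschitz constant $O(1)$. Moreover,
$$C(t)=c(t)w(t),$$
where $w$ is a fixed $\mathcal H$-valued polynomial with no zero on $D$. The null link is $c\equiv0$. Revealing $(x,y)$ can only increase total variation, so we treat $(x,y)$ as observed.

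Let $\mathbb F_f$ be the law of a Poisson($\lambda$) number of independent draws from $f$. We will use the identity
$$\int\frac{d\mathbb F_f\,d\mathbb F_{f'}}{d\mathbb F_{f_0}}=\exp\Big\{\lambda\sum_{x,y}\frac{(f-f_0)(f'-f_0)}{f_0}\Big\}. \tag{7}$$

**Step 2: independent signs.** Consider $k$ cells $Q$, each with a Poisson($\lambda$) number of observations, where $\lambda=n/k$. The observations in $Q$ have law $f(\cdot\mid t_Q+\theta_Qe_1,c_Q)$. Here $e_1$ is the first unit vector, $t_Q\in[-3/4,3/4]^d$ is fixed, and $c_Q\in\{0,\varepsilon,-\varepsilon\}$. We use two schemes:

- In the *plain* scheme, $\theta_Q=0$.
- In the *masked* scheme, $\theta_Q=\pm\sqrt{\varepsilon-c_Q}$, with independent fair signs.

**Lemma 10** *Let $1\le J\le k$, and divide the cells into classes of size $O(k/J)$. Compare the law of the data when all $c_Q=0$ with its law when $c_Q=\varepsilon\sigma$, with one independent fair sign $\sigma$ per class. For a small constant $c_2$, the total variation distance is at most $1/8$ in each of the following cases:*

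*(i) the scheme is plain and $n\le c_2J^{1/2}\varepsilon^{-2}$;*

*(ii) the scheme is masked and $n\le c_2k^{1/2}J^{1/4}\varepsilon^{-1}$.*

**Proof** Let $\mathbb F_0,\mathbb F_+,\mathbb F_-$ be the laws of one cell for $c_Q=0,\varepsilon,-\varepsilon$, averaged over $\theta_Q$.

(i) Since (6) is affine in $c$, identity (7) gives $\int d\mathbb F_\sigma d\mathbb F_{\sigma'}/d\mathbb F_0=\exp(\sigma\sigma'\alpha_Q)$ with $0\le\alpha_Q\lesssim\lambda\varepsilon^2$. The chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2\le\prod_{\text{classes}}\cosh\Big(\sum_{Q\in\text{class}}\alpha_Q\Big)\le\exp\Big\{O\Big(\frac{k^2}J\max_Q\alpha_Q^2\Big)\Big\}. \tag{8}$$
The exponent is $O(n^2\varepsilon^4/J)=O(c_2^2)$.

(ii) Now $\theta_Q^2+c_Q=\varepsilon$ in all three cases. By (6), one observation has law
$$f(\cdot\mid t_Q,\varepsilon)+\theta_Q\dot f_Q,$$
where $\dot f_Q$ is bounded and does not depend on $\theta_Q$ or $c_Q$. The three cases thus differ only in the law of $\theta_Q$.

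Write $\mathbb F^\theta$ for the law of the cell given $\theta_Q=\theta$, so that $\mathbb F_+=\mathbb F^0$. For any finitely supported signed measure $\pi$, identity (7) gives
$$\int\frac{\{\int d\mathbb F^\theta\,\pi(d\theta)\}^2}{d\mathbb F_+}=\sum_{j\ge0}\frac{(\lambda I_Q)^j}{j!}\Big(\int\theta^j\,d\pi\Big)^2,\qquad0\le I_Q\lesssim1. \tag{9}$$

Put $\bar{\mathbb F}=(\mathbb F_++\mathbb F_-)/2\ge\mathbb F_+/2$. The hypothesis implies $\lambda\varepsilon\le c_2$. The laws of $\theta_Q$ under $\mathbb F_+$ and $\mathbb F_-$ have the same mean. Its laws under $\mathbb F_0$ and $\bar{\mathbb F}$ are symmetric with second moment $\varepsilon$, so they have the same first three moments. Since $|\theta_Q|\le\sqrt{2\varepsilon}$, formula (9) yields
$$\alpha_Q:=\int\frac{(d\mathbb F_+-d\mathbb F_-)^2}{4\,d\bar{\mathbb F}}\lesssim(\lambda\varepsilon)^2,\qquad\int\frac{(d\mathbb F_0-d\bar{\mathbb F})^2}{d\bar{\mathbb F}}\lesssim(\lambda\varepsilon)^4 .$$

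We compare both hypotheses with the product of the laws $\bar{\mathbb F}$. For the null, $\log(1+\chi^2)\lesssim k(\lambda\varepsilon)^4$. For the mixture, $\int d\mathbb F_\sigma d\mathbb F_{\sigma'}/d\bar{\mathbb F}=1+\sigma\sigma'\alpha_Q$, and within each class
$$\tfrac12\prod_Q(1+\alpha_Q)+\tfrac12\prod_Q(1-\alpha_Q)\le\cosh\Big(\sum_Q\alpha_Q\Big).$$
So (8) holds again. In both comparisons, $\log(1+\chi^2)\lesssim k^2(\lambda\varepsilon)^4/J\le c_2^4$. The triangle inequality finishes the proof. □

**Step 3: the design and the predictor.** We use the masked scheme only when $\beta\ge2$. Let $H=8h$, let $m$ be an integer with $1\le m\lesssim\log(1/\varepsilon)$, and put $g=\lceil(mH)^{-1/s}\rceil$.

Divide $[0,1]^q$ into $g^q$ congruent cubes and shrink each about its centre by a factor of two. Call the results *blocks*. Divide each block into $\ell^q$ congruent cubes and shrink these in the same way to obtain the *cells*. In the plain scheme take $\ell=1$. In the masked scheme take $\ell=\lceil\varepsilon^{-1/(2s)}/g\rceil$. As $\beta\ge2$ implies $g\lesssim\varepsilon^{-1/(2s)}$, the masked scheme has $k=(g\ell)^q\asymp\varepsilon^{-r/2}$ cells. Let $Z$ be uniform on the union of the cells, where its density is $4^q$.

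For a block $R$, let $z_R$ consist of the first $d$ coordinates of its centre, and put $v_R=\lfloor z_R/(2H)\rfloor\in\mathbb Z^d$. Given integers $\xi_R\in\{0,\dots,m\}$, define
$$u=H(v_R+\xi_Re_1)+\theta_Qe_1\quad\text{on each cell }Q\subset R .$$

We check the Hölder condition, noting that $|\theta_Q|\le H/4$. Points $z,z'$ in different blocks are at distance at least $1/(2g)$, so
$$|u(z)-u(z')|\lesssim|z-z'|+mH\lesssim|z-z'|^s .$$
Points in different cells of one block are at distance at least $1/(4g\ell)$, and their values differ by $O(\sqrt\varepsilon)=O((g\ell)^{-s})$. Thus $u$ has Hölder constant $K=O(1)$ on the cells, uniformly in $m$. Extend each coordinate by $z\mapsto\inf_{z'}\{u_l(z')+K|z-z'|^s\}$, with $z'$ ranging over the cells, and truncate to $[-1,1]$. Assumption 1 then holds.

Let $\Psi:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]^d$, and supported in $(-1/2,1/2)^d$. Under the alternative we take
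$$c(t)=\varepsilon\sum_{v\in\mathbb Z^d}\sigma_v\Psi(t/H-v),\qquad\sigma_v\in\{\pm1\}.$$
Its Hölder norm of order $\beta$ is $O(\varepsilon H^{-\beta})=O(1)$. On every cell of $R$, whatever the value of $\theta_Q$,
$$c(u(z))=c_Q=\varepsilon\,\sigma_{v_R+\xi_Re_1}.$$
Hence $\Delta\asymp\sup_t\|C(t)\|\asymp\varepsilon$, and the distribution belongs to $\mathcal P$.

In each application of Lemma 10 below, we choose the scheme that corresponds to the larger term in $N(J)$. The lemma then applies whenever $n\le c_3N(J)$, for a small constant $c_3$. For $\beta=1$ we need only $J\asymp\varepsilon^{-r}$, where the plain scheme is the one chosen.

**Step 4: proof of (a).** Take $m=1$ and all $\xi_R=0$, and let the $\sigma_v$ be independent fair signs. Since $gH\ge1$, at most $(2Hg+1)^dg^{q-d}\lesssim H^dg^q$ blocks share a value of $v_R$. Lemma 10 applies with $J=H^{-d}$ and gives
$$n^*\gtrsim N(H^{-d})\asymp\varepsilon^{-A(d)}.$$

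**Step 5: proof of (b).** Fix $\sigma_v=(-1)^{v_1}$, so that the link is known under each hypothesis. Under both hypotheses let the $\xi_R$ be independent Binomial$(m,1/2)$ variables. Under the alternative, the sign of $c_Q$ on a block is determined by the parity of $\xi_R$.

Define the *decoupled* law by replacing these block signs with fair signs that are independent of one another and of the $\xi_R$. The $\theta_Q$ are then drawn given the new signs. This law is only an intermediate step and need not come from the model.

**Lemma 11** *There is a constant $K_2$ such that, if $\alpha=K_2n(mH)^{r+2}\le1$, the alternative mixture and the decoupled law are at total variation distance at most $g^q\alpha^{m/4}$.*

**Proof** Both laws are products over blocks. Let $\mathbb G_{\xi,\sigma}$ be the law of one block given $\xi_R=\xi$ and $c_Q=\sigma\varepsilon$. Put $w_\xi=(-1)^\xi2^{-m}\binom m\xi$. The two laws of the block differ by
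$$\pm\frac12\sum_{\xi=0}^mw_\xi(\mathbb G_{\xi,+}-\mathbb G_{\xi,-}). \tag{10}$$

Given $\sigma$, the law of the $\theta_Q$ does not depend on $\xi$. Fix $\sigma$ and these $\theta_Q$, and call the resulting law $\mathbb G_\xi$. In each cell, (6) is a polynomial of degree at most two in $\xi$, and it differs from its value at $\xi=0$ by $O(mH)$. The block has $n/g^q\le n(mH)^r$ observations on average. By (7),
$$\int\frac{d\mathbb G_\xi\,d\mathbb G_{\xi'}}{d\mathbb G_0}=e^{\Lambda(\xi,\xi')},$$
where $\Lambda$ has degree at most two in each variable and $|\Lambda|\le\alpha$ on $\{0,\dots,m\}^2$.

The weights $w_\xi$ form an $m$th difference, so they annihilate polynomials of degree less than $m$. They also satisfy $\sum_\xi|w_\xi|=1$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_\xi w_\xi\mathbb G_\xi\Big\|_1^2\le\sum_{\xi,\xi'}w_\xi w_{\xi'}e^{\Lambda(\xi,\xi')}\le\sum_{j\ge m/2}\frac{\alpha^j}{j!}\le2\alpha^{m/2}.$$
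Averaging over the $\theta_Q$ and using (10), the total variation distance for one block is at most $\alpha^{m/4}$. Summing over the $g^q$ blocks proves the lemma. □

Conditionally on the $\xi_R$, Lemma 10 applies to the null and decoupled laws, with the blocks as classes and $J=g^q$. Their distance is therefore at most $1/8$ when $n\le c_3N(g^q)$. It remains to make the bound of Lemma 11 small. Note that $g^q\lesssim\varepsilon^{-r/\beta}$.

Suppose $B>A(r)$. Fix a constant $m$ with $m\{B-A(r)\}/4>r/\beta$, and take
$$n=c_3N(g^q)\asymp\varepsilon^{-A(r)}.$$
Then $\alpha\lesssim\varepsilon^{B-A(r)}$, so $g^q\alpha^{m/4}\to0$.

Suppose $B\le A(r)$. Take $m=\lceil8r\log_2(1/\varepsilon)\rceil$ and
$$n=\frac{(mH)^{-r-2}}{2K_2}\asymp\frac{\varepsilon^{-B}}{\log^{r+2}(1/\varepsilon)}.$$
Then $\alpha=1/2$, so $g^q\alpha^{m/4}\lesssim\varepsilon^r\to0$. Moreover $N(g^q)\gtrsim m^{-r/2}\varepsilon^{-A(r)}$, so $n=o(N(g^q))$.

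In both cases the null and alternative mixtures are eventually at distance at most $1/4$. □

### Proof of Theorem 5

Take $\rho=\eta h/\max\{K_0,L\}$. With the grid partition, Proposition 3 requires $O(N(h^{-r}))$ observations. With the learned partition, Propositions 2 and 3 require $O(h^{-r-2}+N(h^{-d}))$ observations, and each error is at most $0.2$. The two Poisson samples can be drawn from $4n$ observations except on an event of vanishing probability. Therefore
$$n^*(\varepsilon)\lesssim\min\{\varepsilon^{-A(r)},\ \varepsilon^{-B}+\varepsilon^{-A(d)}\}.$$
Since $A(d)\le A(r)$, the right side is of order $\varepsilon^{-\gamma}$.

For the lower bound, use Theorem 4(a) when $B\le A(d)$ and Theorem 4(b) otherwise. When $\beta=1$ we have $B>A(r)$, so only part (b) is needed. □

### Proof of Proposition 7

In both parts, $Z$ is uniform on $k$ cells, obtained by shrinking the cubes of a grid by a factor of two. The links are those in (6).

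(a) Take $k\asymp\varepsilon^{-q/(2s)}$. Under the alternative, let $u(z)=(z_1,\dots,z_d)/2$ and $c\equiv\varepsilon$. Under the null, let $c\equiv0$ and add $\pm\sqrt\varepsilon\,e_1$ to $u$ independently on each cell. To do this, use rescaled smooth bumps that equal one on the cells and have disjoint supports. Their Hölder norm of order $s$ is $O(\sqrt\varepsilon\,k^{s/q})=O(1)$.

Formula (9) remains valid, with $I_Q$ averaged over the position of $Z$ in the cell. For $\lambda\varepsilon\le1$, the divergence of the null mixture from the alternative therefore satisfies
$$\log(1+\chi^2)\lesssim k(\lambda\varepsilon)^2=n^2\varepsilon^2/k .$$
This is small when $n$ is a small multiple of $\varepsilon^{-1-q/(4s)}$.

Under the alternative the CCCO is $\varepsilon\,\mathbb E[w(U)\otimes\kappa(\cdot,U)\otimes\kappa(\cdot,U)]$. As $\varepsilon\to0$, the law of $U$ tends to the uniform law on $[0,1/2]^d$. The expectation thus converges, and its limit is nonzero because the embedding by the Gaussian kernel $\kappa^2$ is injective. So the CCCO has norm of order $\varepsilon$.

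(b) Take $k\asymp\varepsilon^{-r}$. Under the null, let $u=0$ and $c\equiv0$. Under the alternative, let $u=\sigma_Q\varepsilon e_1$ on $Q$, with independent fair signs, and extend $u$ as in Step 3. Let $c$ be a fixed smooth function, bounded by $1/2$, that equals $t_1-t_1^2$ near $t_1=0$. Then $\Delta\asymp\varepsilon$, and all remaining assumptions hold. Since $t_1^2+c(t)=t_1$ near zero, (6) is affine in $\sigma_Q\varepsilon$. The calculation in Lemma 10(i), with $J=k$, gives $n^*\gtrsim k^{1/2}\varepsilon^{-2}$. □

### Proof of Corollary 8

There are at most $(p+1)^{q+2}$ relevant triples. By Hoeffding's inequality and a union bound, majority votes over $O(\log(p/\delta))$ batches decide all of them correctly with probability at least $1-\delta$. Any two nonadjacent nodes are separated by the parents of one of them, a set of size at most $q$. Under faithfulness, the PC-algorithm with correct decisions therefore finds the skeleton and valid separating sets, and hence the Markov equivalence class (Spirtes et al., 2000). □
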